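# NOISY FUNCTION VALUES AND NOISY HESSIANS TOGETHER: OPTIMAL COMPLEXITY AND A SHARP THRESHOLD IN STRONGLY CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex function on $\mathbb R^n$ with $L$-Lipschitz gradient, when each query returns fresh unbiased estimates of the function and of its derivatives up to order $p\ge2$. Let $\sigma_0$ and $\sigma_1$ bound the root-mean-square errors of the value and of the gradient. For $j\ge2$, let $\sigma_j$ bound the root-mean-square deviation of the $j$-th derivative estimate from a fixed tensor, in a Frobenius-type norm. For $L\ge3\mu$ and small $\varepsilon$, we prove that the optimal number of queries for expected error $\varepsilon$ is, up to factors depending only on $p$,
$$\frac{\sigma_*^2}{\mu\varepsilon},\qquad \sigma_*=\min_{1\le j\le p}(n\sigma_0)^{1-1/j}\sigma_j^{1/j}.$$
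For $p=2$, the gradient variance $\sigma_1^2$ of the classical theory is thus replaced by $\min\{\sigma_1^2,n\sigma_0\sigma_2\}$. We also locate exactly where the gain begins when $p=2$ and the three errors are independent isotropic Gaussians with coordinatewise levels $s_0,s_1,s_2>0$. The Polyak–Ruppert constant for the squared gradient norm is locally asymptotically minimax if and only if $12s_1^4\le(n+2)s_0^2s_2^2$. Beyond this threshold it can be strictly improved, but not by a method that ignores the function values or ignores the Hessians.

**Key words.** Stochastic approximation, noisy function values, second-order methods, oracle complexity, asymptotic efficiency.

**AMS subject classifications.** 90C15, 62L20, 90C60, 65K05.

## 1. Introduction.

This paper is concerned with the problem
$$\min_{x\in\mathbb R^n}\phi(x),\tag{1.1}$$
where $\phi$ is smooth and strongly convex, and its value, gradient and Hessian can all be observed, each with a random error. This is the setting of the LSOS framework of di Serafino, Krejić, Krklec Jerinkić and Viola [6]. In LSOS, the Hessian shapes the direction, and the function values drive a line search until the steps become short. The function values are then dropped, and the method continues as a stochastic approximation (SA) scheme. We ask what function values and Hessians are worth in this setting. Do they only shorten the initial phase, or can they lower the error caused by the gradient noise?

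Earlier work points to the first answer. For the SA method of Robbins and Monro [21], Newton scaling [22] and iterate averaging [19] give an asymptotic error determined by the covariance of the gradient noise. This Polyak–Ruppert constant is locally minimax when the data are independent sample functions [8]; see [14] for finite-sample results. With gradient variance $\sigma_1^2$, optimal first-order methods have a noise term of order $\sigma_1^2/(\mu\varepsilon)$ in their complexity [11]. Stochastic second-order methods for convex problems improve other terms and retain the first-order gradient-noise term [1, 2]. Their lower bounds concern methods that use only gradients and Hessians. Noisy function values have been used to select or accept steps [6, 16, 18]; a recent survey of noisy oracles is [4].

Each of the two additional observations is weak by itself. Hessians do not determine the linear part of $\phi$, so they cannot locate the minimizer. Noisy function values alone require order $\varepsilon^{-2}$ queries [23]. A known bound on the $j$-th derivative only improves this to $\varepsilon^{-j/(j-1)}$ [20], with sharp dimension dependence given in [17, 25].

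**Our contribution.** We show that the two observations together can replace the gradient, and we determine by how much they can outperform it. To our knowledge, both of the following results are new.

The first result is the optimal complexity for oracles of any order $p\ge 2$. Under Assumptions 2.1 and 2.2 below, with $L\ge3\mu$ and $\varepsilon$ small, it is $\sigma_*^2/(\mu\varepsilon)$ up to factors depending only on $p$, where
$$\sigma_*=\min_{1\le j\le p}\nu_j,\qquad \nu_j=(n\sigma_0)^{1-1/j}\sigma_j^{1/j}.\tag{1.2}$$
Here $\nu_1=\sigma_1$. For $j\ge2$, the parameter $\sigma_j$ accounts both for the noise in the $j$-th derivative and for the variation of that derivative. The gain over the first-order complexity can be arbitrarily large. The exponents in (1.2) are those of the Landau–Kolmogorov inequality [15], which bounds a first derivative in terms of the function and its $j$-th derivative.

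The second result concerns $p=2$, additive Gaussian noise, and the squared gradient norm. We express the local asymptotic minimax constant as an extremal problem. For independent isotropic errors, we show that the Polyak–Ruppert constant is optimal exactly when
$$12s_1^4\le(n+2)s_0^2s_2^2 .$$
With equal noise levels, it can therefore be improved exactly when $n\le9$. For the diagonal Hessian noise used in the experiments of [6], it can be improved in every dimension.

Several of our tools come from other work. We use spherical smoothing [10], higher-order differences along a random orthonormal frame as in [17], and second-order concentration on the sphere [5]. Noisy Hessian-vector products are integrated along segments in [3], for nonconvex problems. Data on derivatives are known to yield root-$n$ rates in nonparametric regression [13]. Our hard instances are bounded perturbations of a quadratic, as in [23]. The duality in section 5 is of the kind found in optimal design and optimal recovery [7, 9].

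**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. For a symmetric $j$-linear form $H$, we write $H[w^i]$ for the result of inserting $w$ in $i$ arguments. Thus $H[w^{j-2}]$ is a matrix and $H[w^{j-1}]$ is a vector. The Jacobian of $h:\mathbb R^n\to\mathbb R^n$ is $h'$, and $\kappa=L/\mu$. The positive constants $c_1,c_2,\dots$ depend only on $p$.

**Outline of the paper.** Section 2 contains the model and two known tools. Section 3 constructs the gradient estimate and proves the upper bound, and section 4 proves the lower bound. Section 5 identifies the asymptotic constant, and section 6 derives the threshold. Section 7 discusses the scope of the results.

## 2. Preliminaries.

Fix $p\ge2$. A query at $y\in\mathbb R^n$ returns
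$$f(y)=\phi(y)+\varepsilon_f,\qquad g(y)=\nabla\phi(y)+\varepsilon_g,\qquad B_j(y)=\nabla^j\phi(y)+\varepsilon_j\quad(2\le j\le p),\tag{2.1}$$
where the $\varepsilon_j$ are symmetric. Given $y$, the answer is independent of the past. The components of one answer may depend on each other. An algorithm may be randomized and may choose its query points adaptively anywhere in $\mathbb R^n$. For $p=2$, the observations are those of [6].

ASSUMPTION 2.1. *The function $\phi$ is of class $C^p$ and satisfies $\mu I\preceq\nabla^2\phi\preceq LI$ with $\mu>0$. Its minimizer satisfies $\|x_*\|\le R$.*

ASSUMPTION 2.2. *All errors in (2.1) have mean zero. There are positive numbers $\sigma_0,\dots,\sigma_p$ and fixed symmetric $j$-linear forms $H_j$ such that, for all $y$ and all $\|w\|\le1$,*
$$\mathbb E\varepsilon_f^2\le\sigma_0^2,\qquad \mathbb E\|\varepsilon_g\|^2\le\sigma_1^2,\qquad \mathbb E\big\|(B_j(y)-H_j)[w^{j-2}]\big\|_F^2\le\sigma_j^2\quad(2\le j\le p).$$

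The forms $H_j$ are unknown to the algorithm. For $j=2$, the last condition bounds the sum of $\mathbb E\|\varepsilon_2\|_F^2$ and $\|\nabla^2\phi(y)-H_2\|_F^2$. By Jensen's inequality,
$$\big\|(\nabla^j\phi(y)-H_j)[w^{j-2}]\big\|_F\le\sigma_j.\tag{2.2}$$

Let $N(\varepsilon)$ be the least number of queries with which some algorithm returns a point $\hat x$ satisfying $\mathbb E\phi(\hat x)-\phi(x_*)\le\varepsilon$, for every function and oracle obeying these assumptions. The algorithm knows $\mu,L,R$ and the $\sigma_j$.

We use the following guarantee for the multistage accelerated SA method of Ghadimi and Lan [11].

THEOREM 2.3. *Let $\psi$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let a bound $\Delta\ge\psi(0)-\min\psi$ be known. Suppose that fresh unbiased estimates of $\nabla\psi$, with variance at most $s^2$, are available at every point. For $0<\varepsilon\le\Delta/2$, expected error at most $\varepsilon$ is reached with $O(\sqrt\kappa\log(\Delta/\varepsilon)+s^2/(\mu\varepsilon))$ estimates, where the implied constant is absolute.*

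The lower bounds use the van Trees inequality [12] in the following form.

LEMMA 2.4. *Let $\theta$ have density $\lambda(\theta)=\prod_i a^{-1}\cos^2(\pi\theta_i/(2a))$ on $[-a,a]^n$. An algorithm adaptively chooses $y_1,\dots,y_T$ and observes $G(y_t)\theta+\xi_t$. Here $G$ is a bounded Borel matrix function and the $\xi_t$ are independent standard normal vectors. For every $M\in\mathbb R^{n\times n}$ and every output $\hat m$,*
$$\mathbb E\|\hat m-M\theta\|^2\ge\frac{(\operatorname{tr}M)^2}{\sum_t\mathbb E\|G(y_t)\|_F^2+n\pi^2/a^2}.$$

*Proof.* We may assume that the left-hand side is finite. The $\theta$-gradient of the logarithm of the joint density is
$$S=\nabla\log\lambda(\theta)+\sum_tG(y_t)^\top\xi_t.$$
Its terms are orthogonal in $L^2$, so $\mathbb E\|S\|^2$ equals the stated denominator. Since $\lambda$ vanishes on the boundary of the cube, integration by parts gives $\mathbb E[S^\top(\hat m-M\theta)]=\operatorname{tr}M$. The Cauchy–Schwarz inequality completes the proof. ∎

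## 3. Gradient estimates from function values and higher derivatives.

Finite differences over a short distance amplify noise, while those over a long distance are biased. We keep the distance fixed and estimate the bias from a higher derivative.

Fix $2\le j\le p$. For $l=1,\dots,j$, put $t_l=l/j$ and $\omega_l=(-1)^{l-1}\binom jl$. The $j$-th difference of a polynomial $q$ of degree at most $j-1$ vanishes, so
$$\sum_l\omega_lq(t_l)=q(0).\tag{3.1}$$
For general $q\in C^{j-1}[0,1]$, Taylor's formula with integral remainder therefore gives
$$\sum_l\omega_lq(t_l)=q(0)+\int_0^1K(\tau)q^{(j-1)}(\tau)\,d\tau,\qquad K(\tau)=\sum_{l:\,t_l>\tau}\omega_l\frac{(t_l-\tau)^{j-2}}{(j-2)!}.\tag{3.2}$$
We have $|K|\le2^j$. Taking $q(t)=t^{j-1}$ shows that $\int_0^1K=0$.

In the following algorithm, every occurrence of $f$ or $B_j$ is a separate query.

**Algorithm 3.1** Gradient estimate of order $j$ at $x$

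1. Set $r=(n\sigma_0/\sigma_j)^{1/j}$.
2. Draw a uniformly random orthonormal basis $u_1,\dots,u_n$ and compute
$$g^{(0)}=\sum_{i=1}^n\sum_{l=1}^j\omega_l\,\frac{f(x+t_lru_i)-f(x-t_lru_i)}{2t_lr}\,u_i .$$
3. Independently draw $v_1,\dots,v_n$ uniformly in the unit ball and $\tau_1,\dots,\tau_n$ uniformly in $[0,1]$, and compute
$$g^{(j)}=\frac{r^{j-1}}n\sum_{i=1}^nK(\tau_i)\big(B_j(x+\tau_irv_i)-B_j(x)\big)[v_i^{j-1}].$$
4. Return $\hat g=g^{(0)}-g^{(j)}$.

The next lemma provides the correct dependence on the dimension.

LEMMA 3.1. *Let $F\in C^2(\mathbb R^n)$ be odd, with $\|\nabla^2F\|_F\le\Lambda$ on the unit sphere. Let $u_1,\dots,u_n$ be a uniformly random orthonormal basis, and let $v$ be uniform in the unit ball. Then $\sum_iF(u_i)u_i$ has mean $\mathbb E\nabla F(v)$ and variance at most $4\Lambda^2/n$.*

*Proof.* Let $u$ be uniform on the sphere. The mean is $m=n\mathbb E[F(u)u]$, which equals $\mathbb E\nabla F(v)$ by the divergence theorem. Since $m=\sum_i(m^\top u_i)u_i$, the variance is $n\mathbb E(F(u)-m^\top u)^2$. This is zero for $n=1$.

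Let $n\ge2$. The Poincaré inequality on the sphere gives $\operatorname{var}(\chi(u))\le\mathbb E\|\nabla\chi(u)\|^2/(n-1)$ for $\chi\in C^1(\mathbb R^n)$. The function $m^\top u$ is the best linear approximation of $F$ in $L^2$. Put $d=\mathbb E\nabla F(u)$, and note that $F(u)-d^\top u$ has mean zero. Applying the Poincaré inequality to this function, and then to each partial derivative of $F$, gives
$$\mathbb E(F(u)-m^\top u)^2\le\mathbb E(F(u)-d^\top u)^2\le\frac{\mathbb E\|\nabla F(u)-d\|^2}{n-1}\le\frac{\Lambda^2}{(n-1)^2}\le\frac{4\Lambda^2}{n^2}.\qquad∎$$

LEMMA 3.2. *Let Assumptions 2.1 and 2.2 hold. Algorithm 3.1 uses $(2j+2)n$ queries and reads no gradient. At every $x$,*
$$\mathbb E\hat g=\nabla\phi(x),\qquad \mathbb E\|\hat g-\nabla\phi(x)\|^2\le4^j(j^2+8)\,\frac{\nu_j^2}n.$$

*Proof.* Define the odd function
$$F(z)=\sum_l\omega_l\frac{\phi(x+t_lrz)-\phi(x-t_lrz)}{2t_lr}.$$
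Given the basis, $g^{(0)}$ has mean $\sum_iF(u_i)u_i$. Let $\tau$ be uniform in $[0,1]$ and independent of $v$. Lemma 3.1, the symmetry of $v$, and (3.2) with $q(t)=\nabla\phi(x+trv)$ give
$$\mathbb Eg^{(0)}=\mathbb E\sum_l\omega_l\nabla\phi(x+t_lrv)=\nabla\phi(x)+r^{j-1}\,\mathbb E\big(K(\tau)\nabla^j\phi(x+\tau rv)[v^{j-1}]\big).$$
The last term equals $\mathbb Eg^{(j)}$, because $\mathbb EK(\tau)=0$. Hence $\hat g$ is unbiased.

For a unit vector $u$, put $P_u(t)=\nabla^2\phi(x+tru)$. Then
$$\nabla^2F(u)=\frac r2\sum_l\omega_lt_l\big(P_u(t_l)-P_{-u}(t_l)\big).$$
By (2.2), the derivative $P_u^{(j-2)}$ stays within $r^{j-2}\sigma_j$ of a constant matrix in Frobenius norm. Integrating $j-2$ times gives a polynomial $\tilde P_u$ of degree at most $j-2$ with $\|P_u-\tilde P_u\|_F\le r^{j-2}\sigma_j$ on $[0,1]$. By (3.1), $\sum_l\omega_lt_l\tilde P_u(t_l)=0$. The same holds for $-u$, so
$$\|\nabla^2F(u)\|_F\le2^jr^{j-1}\sigma_j.$$

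The variance of $\hat g$ is the sum of three contributions.

- By Lemma 3.1, the random basis contributes at most $4\cdot4^jr^{2j-2}\sigma_j^2/n$.
- The errors in $f$ contribute at most $j^24^jn\sigma_0^2/r^2$.
- The vector $g^{(j)}$ is an average of $n$ independent terms. After adding and subtracting $H_j$, Assumption 2.2 bounds the second moment of each by $4\cdot4^jr^{2j-2}\sigma_j^2$. Its variance is at most $1/n$ times this bound.

The result follows from $n\sigma_0/r=r^{j-1}\sigma_j=\nu_j$. ∎

For $j=2$, we obtain an unbiased gradient of variance $O(\sigma_0\sigma_2)$ from $4n$ function values and $2n$ Hessian-vector products.

THEOREM 3.3. *Under Assumptions 2.1 and 2.2, for $0<\varepsilon\le LR^2/2$,*
$$N(\varepsilon)\le c_1\left(n\sqrt\kappa\,\log\frac{LR^2}{\varepsilon}+\min\left\{\frac{\sigma_*^2}{\mu\varepsilon},\ \kappa\Big(\frac{n^2\sigma_0^2}{\varepsilon^2}+n\Big)\right\}\right).$$

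*Proof.* Choose $j$ with $\nu_j=\sigma_*$. Apply Theorem 2.3 with $\Delta=LR^2$, using $g$ if $j=1$ and Algorithm 3.1 otherwise. By Lemma 3.2, this gives the first term of the minimum.

The second term is the usual smoothing bound. Put $r^2=\varepsilon/L$ and $\phi_r(x)=\mathbb E\phi(x+rv)$. This function has the same curvature bounds as $\phi$, and $\phi\le\phi_r\le\phi+\varepsilon/2$. Lemma 3.1 applies to $F(z)=(\phi(x+rz)-\phi(x-rz))/(2r)$ with $\Lambda=r\sqrt nL/2$. Thus $2n$ function values give an unbiased estimate of $\nabla\phi_r(x)$ with variance at most $r^2L^2+n\sigma_0^2/(2r^2)$. Now apply Theorem 2.3 to $\phi_r$, with accuracy $\varepsilon/2$ and $\Delta=LR^2$. ∎

## 4. Optimality of the complexity bound.

THEOREM 4.1. *Let $L\ge3\mu$ and $T\ge n$. For every algorithm making $T$ queries, there are a function and an oracle satisfying Assumptions 2.1 and 2.2 such that*
$$\mathbb E\phi(\hat x)-\phi(x_*)\ge c_2\min\left\{\frac{\sigma_*^2}{\mu T},\ \frac{n\sigma_0}{\sqrt T},\ \mu R^2\right\}.$$

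*Proof.* *Step 1: the functions.* For $k>0$ to be chosen, let
$$h(y)=y\,e^{-k^2\|y\|^2/2},\qquad \phi_\theta(y)=\mu\|y\|^2+\theta^\top h(y).$$
Then $\|h(y)\|\le1/k$. The Jacobian $h'(y)=e^{-k^2\|y\|^2/2}(I-k^2yy^\top)$ has norm at most 1.

We claim that there is $c_3\ge1$ such that, for $2\le j\le p$, $\|w\|\le1$ and a standard normal vector $Z$,
$$\begin{aligned}
\|\nabla^2(\theta^\top h)(y)\|&\le c_3k\|\theta\|,\\
\|\nabla^j(\theta^\top h)(y)[w^{j-2}]\|_F^2&\le c_3nk^{2j-2}\|\theta\|^2,\\
\mathbb E\|\nabla^j(Z^\top h)(y)[w^{j-2}]\|_F^2&\le c_3nk^{2j-2}.
\end{aligned}\tag{4.1}$$
By scaling, it suffices to take $k=1$. In that case
$$\nabla^2(\theta^\top h)(y)=-(\theta^\top h(y))I+e^{-\|y\|^2/2}\big((\theta^\top y)yy^\top-\theta y^\top-y\theta^\top\big).$$
Differentiating $j-2$ times along $w$ gives $-(\theta^\top d)I+E_\theta$, where the vector $d$ does not depend on $\theta$. By the product rule, both $\|d\|$ and $\|E_\theta\|_F/\|\theta\|$ are bounded by $e^{-\|y\|^2/2}$ times a polynomial in $\|y\|$ whose coefficients depend only on $j$. They are therefore bounded independently of $n$ and $y$. Since $\|I\|_F^2=n$, $\mathbb E(Z^\top d)^2=\|d\|^2$ and $\mathbb E\|Z\|^2=n$, the claim follows.

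Put
$$b_1^2=\frac{\sigma_1^2}n,\qquad b_j^2=\frac{\sigma_j^2}{2c_3nk^{2j-2}}\ \ (j\ge2),\qquad \Theta=\min\Big\{\frac{\mu}{2c_3k},\ \mu R,\ b_2,\dots,b_p\Big\}.$$
For $\|\theta\|\le\Theta$, the Hessian of $\phi_\theta$ lies between $\mu I$ and $3\mu I$. Its minimizer satisfies $2\mu x_\theta=-h'(x_\theta)\theta$, so $\|x_\theta\|\le\min\{R,1/(4k)\}$. Thus Assumption 2.1 holds.

*Step 2: the oracle.* At each query, draw independent standard normal $Z_0\in\mathbb R$ and $Z_1,\dots,Z_p\in\mathbb R^n$. Return
$$\phi_\theta(y)+\sigma_0Z_0\qquad\text{and}\qquad\nabla^j\phi_{\theta+b_jZ_j}(y),\quad 1\le j\le p.$$
These answers are unbiased, because $\phi_\theta$ is affine in $\theta$. The gradient variance is $b_1^2\|h'\|_F^2\le\sigma_1^2$. Take $H_2=2\mu I$ and $H_j=0$ for $j\ge3$. By (4.1), the last expectation in Assumption 2.2 is at most $c_3nk^{2j-2}(\Theta^2+b_j^2)\le\sigma_j^2$.

*Step 3: estimating $\theta$.* The answers can be computed from $\theta^\top h(y)/\sigma_0+Z_0$ and the vectors $\theta/b_j+Z_j$. Lemma 2.4 therefore applies with
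$$\|G\|_F^2\le\frac1{k^2\sigma_0^2}+\sum_{j=1}^p\frac n{b_j^2},\qquad M=I,\qquad a=\frac{\Theta}{\sqrt n}.$$
For every estimator $\hat\theta$, using the definition of $\Theta$ and $n\le T$, we obtain
$$\frac1{\mathbb E\|\hat\theta-\theta\|^2}\le c_4\left(\frac T{\sigma_1^2}+\frac T{(n\sigma_0k)^2}+T\sum_{j=2}^p\frac{k^{2j-2}}{\sigma_j^2}+\frac{k^2}{\mu^2}+\frac1{\mu^2R^2}\right).$$
Choose $k=\min\{k_0,k_2,\dots,k_p\}$, where $k_0^2=\mu\sqrt T/(n\sigma_0)$ and $k_j=(\sigma_j/(n\sigma_0))^{1/j}$ for $j\ge2$. Since $n\sigma_0k_j=\sigma_j/k_j^{j-1}=\nu_j$ for $j\ge2$,
$$\frac1{\mathbb E\|\hat\theta-\theta\|^2}\le c_5\left(\frac T{\sigma_*^2}+\frac{\sqrt T}{n\sigma_0\mu}+\frac1{\mu^2R^2}\right).\tag{4.2}$$

*Step 4: reduction.* Let $\tilde x$ be the projection of $\hat x$ onto the ball $\{\|x\|\le1/(4k)\}$, which contains $x_\theta$. On that ball, $h'\succeq\frac34I$. Define $\hat\theta=-2\mu h'(\tilde x)^{-1}\tilde x$. Then
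$$\|\hat\theta-\theta\|=\|h'(\tilde x)^{-1}\nabla\phi_\theta(\tilde x)\|\le4\mu\|\tilde x-x_\theta\|\le4\mu\|\hat x-x_\theta\|.$$
Strong convexity gives $\phi_\theta(\hat x)-\phi_\theta(x_\theta)\ge\|\hat\theta-\theta\|^2/(32\mu)$. By (4.2), the asserted bound holds on average over $\theta$, and hence for some $\theta$. ∎

COROLLARY 4.2. *Let Assumptions 2.1 and 2.2 hold with $L\ge3\mu$. For all sufficiently small $\varepsilon$,*
$$c_6\frac{\sigma_*^2}{\mu\varepsilon}\le N(\varepsilon)\le c_7\frac{\sigma_*^2}{\mu\varepsilon}.$$
*Moreover, for every $\varepsilon\le c_8\mu R^2$, the complexity equals $\min\{\sigma_*^2/(\mu\varepsilon),\,n^2\sigma_0^2/\varepsilon^2\}$, up to factors depending only on $p$ and $\kappa$ and an additive term of order $n\log(\mu R^2/\varepsilon)$.*

*Proof.* We may assume $c_2\le1$, and we take $c_8=c_2/2$. Theorem 4.1 with $T=\max\{N(\varepsilon),n\}$ gives
$$N(\varepsilon)+n\ge c_2^2\min\{\sigma_*^2/(\mu\varepsilon),\,n^2\sigma_0^2/\varepsilon^2\}.$$
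Both statements follow from this and Theorem 3.3. ∎

## 5. The asymptotic constant for second-order oracles.

From now on $p=2$, and $\phi$ is a fixed function satisfying Assumption 2.1. Let $\mathbb J=\mathbb R\times\mathbb R^n\times\mathrm{Sym}_n$, with the Euclidean and Frobenius inner products, and write $J\psi=(\psi,\nabla\psi,\nabla^2\psi)$. We replace Assumption 2.2 by the following one, which places no further restriction on the variation of the Hessian.

ASSUMPTION 5.1. *The error triples of successive queries are independent and identically distributed, and their law does not depend on the query points or on the objective. They have mean zero, covariance operator $C$ on $\mathbb J$, and finite fourth moment.*

We measure the error by $\|A\nabla\phi(\hat x)\|^2$, where $A$ is a fixed invertible matrix. If $\Sigma$ is the covariance of $\varepsilon_g$, the Polyak–Ruppert constant for this loss is $\operatorname{tr}(A\Sigma A^\top)$.

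For $0<\delta\le\mu/2$, let
$$\mathcal U_\delta=\{\psi\in C^2:\ \sup_y\|J\psi(y)-J\phi(y)\|\le\delta\}.$$
Each $\psi\in\mathcal U_\delta$ has its Hessian between $\frac\mu2I$ and $2LI$. Its minimizer satisfies $\|x_\psi-x_*\|\le\delta/\mu$. The local minimax risk is
$$\mathcal R_T(\delta)=\inf\ \sup_{\psi\in\mathcal U_\delta}\mathbb E\|A\nabla\psi(\hat x)\|^2,$$
where the infimum is over algorithms making $T$ queries to the oracle for $\psi$.

A *gradient rule* is a bounded random pair $(Y,W)$, with $Y\in\mathbb R^n$ and $W:\mathbb J\to\mathbb R^n$ linear, such that
$$\mathbb E[W\,J\psi(Y)]=\nabla\psi(0)\quad\text{for every }\psi\in C^2(\mathbb R^n).$$
Its *cost* is $\mathbb E\|AWC^{1/2}\|_F^2$. Reading the gradient at $Y=0$ is a rule of cost $\operatorname{tr}(A\Sigma A^\top)$.

Let $h:\mathbb R^n\to\mathbb R^n$ be of class $C^2$ and bounded together with its first two derivatives. Let $Jh(y)$ be the matrix with columns $Jh_i(y)$. For $C\succ0$, define
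$$Q_h(y)=\|C^{-1/2}Jh(y)\|_F^2,\qquad \ell(h)=\operatorname{tr}\big(Ah'(0)^\top\big),\qquad V=\sup_{h\ne0}\frac{\ell(h)^2}{\sup_yQ_h(y)}.\tag{5.1}$$

LEMMA 5.2. *If $C\succ0$, then $V$ is the infimum of the costs of gradient rules.*

*Proof.* Every rule satisfies $\ell(h)=\mathbb E\operatorname{tr}(AW\,Jh(Y))$. By the Cauchy–Schwarz inequality, its cost is at least $V$. In particular, $V$ is finite.

For compactly supported $h$, the map $C^{-1/2}Jh\mapsto\ell(h)$ is a linear functional of norm at most $\sqrt V$ with respect to $\sup_y\|\cdot\|_F$. By the Hahn–Banach and Riesz representation theorems, it is given by a matrix-valued measure of total variation at most $\sqrt V$. The polar decomposition of this measure gives a random pair $(Y_0,U)$ with $\|U\|_F\le\sqrt V$ and
$$\ell(h)=\mathbb E\operatorname{tr}\big(UC^{-1/2}Jh(Y_0)\big).$$
Put $W_0=A^{-1}UC^{-1/2}$. Taking $h=\psi e_i$ for each coordinate vector $e_i$ shows that $\nabla\psi(0)=\mathbb E[W_0J\psi(Y_0)]$ for compactly supported $\psi\in C^2$.

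Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ near 0. Put $\chi_\varrho(y)=\chi(y/\varrho)$. The product rule gives $J(\chi_\varrho\psi)(y)=P_\varrho(y)J\psi(y)$. The operator $P_\varrho(y)$ vanishes for $\|y\|>\varrho$, and it equals $\chi_\varrho(y)\,\mathrm{Id}+O(1/\varrho)$ uniformly in $y$.

Set $W=W_0P_\varrho(Y_0)$. Set $Y=Y_0$ if $\|Y_0\|\le\varrho$, and $Y=0$ otherwise. Then $(Y,W)$ is a gradient rule of cost at most $V(1+O(1/\varrho))$. Let $\varrho\to\infty$. ∎

We turn a rule into a method by using a preliminary solution and one Newton step, as in the classical one-step estimator [24, section 5.7]. Any rule can be realized as a Borel function $(Y(\tau),W(\tau))$ of a variable $\tau$ uniform on $[0,1]$.

**Algorithm 5.1** Newton step with a gradient rule

1. Given $T$, $\eta\in(0,\frac12)$ and a rule, set $T_1=\lfloor\eta T\rfloor$, $m=T-2T_1$, $q=1-\mu/(4L)$ and $X=\{\|x\|\le R+1\}$.
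2. From $x_0=0$, iterate $x_{i+1}=\operatorname{proj}_X(x_i-\bar g_i/(2L))$, where $\bar g_i$ averages $\lceil q^{-i}\rceil$ gradient answers at $x_i$. Perform as many iterations as $T_1$ queries allow, and call the result $\bar x$.
3. Average $T_1$ Hessian answers at $\bar x$. Clip the eigenvalues of the average to $[\mu/2,2L]$ to obtain $\hat H$.
4. For $i=1,\dots,m$, independently draw $\tau_i$ uniformly in $[\frac{i-1}m,\frac im]$, query $\bar x+Y(\tau_i)$, and apply $W(\tau_i)$ to the answer. Let $\hat g$ be the average of the results.
5. Return $\hat x=\bar x-\hat H^{-1}\hat g$.

THEOREM 5.3. *Let Assumptions 2.1 and 5.1 hold, with $C$ possibly singular. If the rule has cost $\mathcal K$, then Algorithm 5.1 satisfies*
$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \sup_{\psi\in\mathcal U_\delta}T\,\mathbb E\|A\nabla\psi(\hat x)\|^2\le\frac{\mathcal K}{1-2\eta}.$$

*Proof.* Implied constants below are independent of $T,\delta,\psi$. We write $o(1)$ for a quantity that tends to zero, uniformly in $\psi\in\mathcal U_\delta$, when first $T\to\infty$ and then $\delta\to0$. We use the fact that an average of $k$ independent centered vectors with uniformly bounded fourth moments has $L^4$ norm $O(k^{-1/2})$.

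The exact projected gradient map is a $q$-contraction with fixed point $x_\psi$. Hence $a_i=\|x_i-x_\psi\|_{L^4}$ satisfies $a_{i+1}\le qa_i+O(q^{i/2})$, and so $a_i=O(q^{i/2})$. The final index satisfies $q^i=O(1/T)$. Clipping is a projection in Frobenius norm. Therefore
$$\|\bar x-x_\psi\|_{L^4}=O(T^{-1/2}),\qquad \|\hat H-\nabla^2\psi(\bar x)\|_{L^4}=O(T^{-1/2}).\tag{5.2}$$

Let $e=\hat g-\nabla\psi(\bar x)$. Given $\bar x$, this is an average of $m$ independent centered vectors. Their fourth moments are uniformly bounded, because $X$, $Y$ and $W$ are bounded. Together with (5.2), this gives $\|\hat g\|_{L^4}=O(T^{-1/2})$.

Put $F(\tau)=AW(\tau)J\psi(\bar x+Y(\tau))$. Let $\Pi_m$ be the orthogonal projection in $L^2[0,1]$ onto functions that are constant on each of the $m$ subintervals. Then
$$m\,\mathbb E(\|Ae\|^2\mid\bar x)=\mathcal K+\|F-\Pi_mF\|_{L^2[0,1]}^2.$$
With $F_*(\tau)=AW(\tau)J\phi(x_*+Y(\tau))$, we have, in $L^2[0,1]$,
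$$\|F-\Pi_mF\|\le\|F_*-\Pi_mF_*\|+\|F-F_*\|.$$
The first term tends to zero because $F_*$ is fixed. The second is bounded, and its mean square is $o(1)$. This follows from (5.2), the definition of $\mathcal U_\delta$, and the uniform continuity of $J\phi$ on compact sets. Thus
$$T\,\mathbb E\|Ae\|^2=\frac{\mathcal K}{1-2\eta}+o(1).\tag{5.3}$$

Let $\bar H$ be the average of $\nabla^2\psi$ on the segment from $\bar x$ to $\hat x$. Then
$$\nabla\psi(\hat x)=-e+(\hat H-\bar H)\hat H^{-1}\hat g.$$
The segment starts in $X$, and its length has $L^4$ norm $O(T^{-1/2})$. The Hessian $\nabla^2\phi$ is bounded and continuous, and $\nabla^2\psi$ differs from it by at most $\delta$. With (5.2), this gives $\|\hat H-\bar H\|_{L^4}=o(1)$. By Hölder's inequality, the last term in the display has $L^2$ norm $o(1)\,T^{-1/2}$. The theorem now follows from (5.3). ∎

THEOREM 5.4. *Let Assumptions 2.1 and 5.1 hold with Gaussian errors and $C\succ0$. Then*
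$$\lim_{\delta\to0}\liminf_{T\to\infty}T\mathcal R_T(\delta)=\lim_{\delta\to0}\limsup_{T\to\infty}T\mathcal R_T(\delta)=V.$$

*Proof.* The upper bound follows from Lemma 5.2 and Theorem 5.3.

For the lower bound, fix $h$ and $\delta$. Put $\psi_\theta=\phi+\theta^\top h(\cdot-x_*)$, and draw $\theta$ as in Lemma 2.4 with $a=T^{-1/3}$. For large $T$, every such $\psi_\theta$ belongs to $\mathcal U_\delta$.

Subtracting $J\phi(y)$ from an answer and applying $C^{-1/2}$ gives the model of Lemma 2.4, with $G(y)=C^{-1/2}Jh(y-x_*)$. Take $M=Ah'(0)^\top$ and $\hat m=-A\nabla\phi(\hat x)$. Then
$$\mathbb E\|\hat m-M\theta\|^2\ge\frac{\ell(h)^2}{\sum_t\mathbb EQ_h(y_t-x_*)+n\pi^2T^{2/3}}.\tag{5.4}$$
On the other hand,
$$\hat m-M\theta=-A\nabla\psi_\theta(\hat x)+A\big(h'(\hat x-x_*)-h'(0)\big)^\top\theta.$$
The Jacobian $h'$ is bounded and Lipschitz, and $\mu\|\hat x-x_*\|\le\|\nabla\phi(\hat x)\|\le\|\nabla\psi_\theta(\hat x)\|+O(a)$. Consequently,
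$$\|\hat m-M\theta\|\le(1+O(a))\|A\nabla\psi_\theta(\hat x)\|+O(a^2).\tag{5.5}$$
Since $\sqrt T\,a^2\to0$, inequalities (5.4) and (5.5) give $\liminf_TT\mathcal R_T(\delta)\ge\ell(h)^2/\sup Q_h$. Take the supremum over $h$. ∎

The same argument shows what is needed for an improvement when the three errors are independent.

COROLLARY 5.5. *In the setting of Theorem 5.4, suppose that the errors in the value, the gradient and the Hessian are mutually independent. Fix $\delta$. A sequence of algorithms satisfies*
$$\liminf_{T\to\infty}\ \sup_{\psi\in\mathcal U_\delta}T\,\mathbb E\|A\nabla\psi(\hat x)\|^2\ge\operatorname{tr}(A\Sigma A^\top)$$
*in each of the following cases:*

*(i) it ignores the function values, or it ignores the Hessians;*

*(ii) its queries concentrate at the solution, in the sense that $\sup_{\psi\in\mathcal U_\delta}T^{-1}\sum_t\mathbb P(\|y_t-x_\psi\|>r)\to0$ for every $r>0$.*

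*Proof.* Let $s_0^2$ be the variance of $\varepsilon_f$, and let $s_2^2$ be the smallest eigenvalue of the covariance of $\varepsilon_2$. Put
$$d_i=\Sigma A^\top e_i,\qquad k_i^2=\frac{s_2}{s_0\|d_i\|^2},\qquad h_i(y)=\frac{\sin(k_id_i^\top y)}{k_i}.$$
Then $\ell(h)=Q_h(0)=\operatorname{tr}(A\Sigma A^\top)$, and
$$Q_h(y)\le\sum_i\Big(d_i^\top\Sigma^{-1}d_i\,\cos^2(k_id_i^\top y)+\frac{2\|d_i\|^2}{s_0s_2}\sin^2(k_id_i^\top y)\Big).$$
Hence $Q_h\le Q_h(0)$ whenever $s_0s_2\ge2\|\Sigma\|$.

In case (i), we can increase the noise of the ignored observation until this inequality holds, without changing the algorithm's risk. In case (ii), $Q_h$ is bounded and continuous, and $x_{\psi_\theta}\to x_*$ uniformly in $\theta$. The sum in (5.4), divided by $T$, therefore tends to $Q_h(0)$. In both cases, (5.4) and (5.5) give the claim. ∎

## 6. Specializing to isotropic noise.

Take $A=I$ and mutually independent Gaussian errors. Let $\varepsilon_f$ have variance $s_0^2$, and let $\varepsilon_g$ have covariance $s_1^2I$. Let $\varepsilon_2$ have independent entries on and above the diagonal, with variance $s_2^2$ on the diagonal and $s_2^2/2$ above it. Its covariance on $\mathrm{Sym}_n$ is then $s_2^2\,\mathrm{Id}$. We assume $s_0,s_1,s_2>0$.

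The Polyak–Ruppert constant is $ns_1^2$. In (5.1) we have
$$\ell(h)=\operatorname{div}h(0),\qquad Q_h=\frac{\|h\|^2}{s_0^2}+\frac{\|h'\|_F^2}{s_1^2}+\frac{\sum_i\|\nabla^2h_i\|_F^2}{s_2^2}.$$
We will use the following elementary inequality.

LEMMA 6.1. *Let $S(t)=\sin t/t$. For all $t\ge0$, we have $\frac16\sin^2t+S(t)^2+\frac32S'(t)^2\le1$.*

*Proof.* For $t\ge2$, we have $S^2\le\frac14$ and $S'^2\le t^{-2}+t^{-4}\le\frac5{16}$. The sum is then at most $\frac16+\frac14+\frac{15}{32}<1$.

For $t\le2$, the Taylor bounds for cosine and sine give $\sin^2t\le t^2-t^4/3+2t^6/45$ and
$$0\le-S'(t)=\int_0^1u\sin(tu)\,du\le\frac t3-\frac{t^3}{30}+\frac{t^5}{840}\le\frac t3\Big(1-\frac{t^2}{12}\Big).$$
Hence $\frac32S'^2\le t^2/6-5t^4/216$. Adding the three bounds, the sum is at most $1-t^4(37-8t^2)/1080\le1$. ∎

THEOREM 6.2. *For the isotropic Gaussian noise above, put*
$$\bar s^2=s_0s_2\sqrt{\frac{n+2}{12}}.$$
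*The constant $V$ of Theorem 5.4 satisfies*
$$n\min\{s_1^2,\bar s^2\}\le V\le n\min\{s_1^2,8\bar s^2\}.$$
*Moreover, $V=ns_1^2$ if and only if $s_1\le\bar s$. If $s_1>\bar s$ and $\zeta=1-\bar s/s_1$, then*
$$V\le ns_1^2\Big(1-\frac\zeta4\,16^{-1/\zeta}\Big).$$

*Proof.* Consider a radial field $h(y)=\rho(r)u$, where $r=\|y\|$ and $u=y/r$. Put $m(r)=\rho(r)/r$. The Jacobian has eigenvalue $\rho'$ along $u$ and eigenvalue $m$ on $u^\perp$. Differentiating again gives
$$\partial_k\partial_lh_i=m'(\delta_{ik}u_l+\delta_{il}u_k+\delta_{kl}u_i)+(\rho''-3m')u_iu_ku_l.$$
Evaluating in a basis that contains $u$, we obtain
$$Q_h=\frac{\rho^2}{s_0^2}+\frac{\rho'^2+(n-1)m^2}{s_1^2}+\frac{\rho''^2+3(n-1)m'^2}{s_2^2}.\tag{6.1}$$

*Step 1: the lower bound.* Take $\rho(r)=\sin(kr)/k$ with $k^2=s_2^2/(2\bar s^2)$. The field $h(y)=yS(k\|y\|)$ is admissible in (5.1), and $\ell(h)=n$. Our choice of $k$ gives
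$$\frac{k^2}{s_2^2}=\frac1{2\bar s^2},\qquad\frac1{k^2s_0^2}=\frac{n+2}{6\bar s^2}.$$
With $t=kr$, equation (6.1) and Lemma 6.1 give
$$\begin{aligned}
\min\{s_1^2,\bar s^2\}\,Q_h&\le\frac{n+2}6\sin^2t+\cos^2t+(n-1)S^2+\frac12\sin^2t+\frac32(n-1)S'^2\\
&=1+(n-1)\Big(\frac16\sin^2t+S^2+\frac32S'^2\Big)\le n.
\end{aligned}$$
Thus $V\ge n\min\{s_1^2,\bar s^2\}$.

*Step 2: reduction to a differential inequality.* Let $h$ be any admissible field, scaled so that $Q_h\le n/s_1^2$ and $\ell(h)\ge0$. Average $O^\top h(Oy)$ over all orthogonal matrices $O$. This preserves $\ell$, and by convexity and orthogonal invariance it preserves the bound on $Q_h$. The averaged field commutes with all orthogonal maps, so it is radial.

For this field, put $z=(\rho'+(n-1)m)/n=\operatorname{div}h/n$. Then $V/(ns_1^2)$ is the supremum of $z(0)^2$ over such fields. Since $(r^{n-1}\rho)'=nr^{n-1}z$,
$$\rho(r)\ge r\min_{[0,r]}z.\tag{6.2}$$
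The Cauchy–Schwarz inequality gives
$$\rho'^2+(n-1)m^2\ge nz^2,\qquad \rho''^2+3(n-1)m'^2\ge\frac{3n^2}{n+2}z'^2.$$
By (6.1), for $r>0$,
$$\alpha^2\rho^2+z^2+\beta^2z'^2\le1,\qquad \alpha=\frac{s_1}{\sqrt n\,s_0},\quad\beta=\frac{s_1}{s_2}\sqrt{\frac{3n}{n+2}}.\tag{6.3}$$
With $\gamma=\bar s/s_1$, we have $2\alpha\beta=\gamma^{-2}$.

*Step 3: the upper bound.* Inequality (6.3) gives $z(0)\le1$, $|z'|\le1/\beta$ and $\rho\le1/\alpha$. Using (6.2) at $r=\beta z(0)/2$ gives $\beta z(0)^2/4\le1/\alpha$. Hence $z(0)^2\le\min\{1,8\gamma^2\}$. This proves the two-sided bound, and also $V=ns_1^2$ when $s_1\le\bar s$.

*Step 4: strict improvement.* Let $\gamma<1$, so that $\zeta=1-\gamma>0$, and put $w=1-z\ge0$. Since $z(0)^2\le1-w(0)$, it suffices to show that
$$w(0)\ge\frac\zeta4\,16^{-1/\zeta}.\tag{6.4}$$
We may assume $w(0)\le\zeta/4$. By (6.3),
$$\alpha^2\rho^2+\beta^2w'^2\le2w.\tag{6.5}$$
In particular, $\sqrt w$ is Lipschitz with constant $1/(\sqrt2\beta)$.

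Put $r_2=\beta\sqrt{\zeta/2}$. On $[0,r_2]$ we then have $w\le\zeta$, so (6.2) gives $\rho(r)\ge\gamma r$. The arithmetic-geometric mean inequality in (6.5) yields
$$|w'|\le\frac w{\alpha\beta\rho}\le\frac{2\gamma w}r.$$
Thus $w(r)/r^{2\gamma}$ is nonincreasing on $(0,r_2]$.

Take any $r_1\in(0,r_2]$ with $r_1\ge\beta\sqrt{2w(0)}$. The Lipschitz bound gives $w(r_1)\le2r_1^2/\beta^2$. Inequality (6.5) gives $w(r_2)\ge\alpha^2\gamma^2r_2^2/2$. By monotonicity,
$$\Big(\frac{r_1}{r_2}\Big)^{2\zeta}\ge\frac{\alpha^2\beta^2\gamma^2}4=\frac1{16\gamma^2}\ge\frac1{16}.$$
Letting $r_1$ decrease to $\beta\sqrt{2w(0)}$ proves (6.4). ∎

We finally treat the noise used in [6, section 7.1], where only the diagonal of the Hessian is perturbed.

COROLLARY 6.3. *Let Assumptions 2.1 and 5.1 hold. Suppose that $\varepsilon_f$, the entries of $\varepsilon_g$ and the diagonal entries of $\varepsilon_2$ are independent $\mathcal N(0,\sigma^2)$ variables, and that the other entries of $\varepsilon_2$ vanish. There is an absolute constant $\vartheta<1$ such that, in every dimension, Algorithm 5.1 with a suitable rule and a suitable $\eta$ satisfies*
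$$\lim_{\delta\to0}\ \limsup_{T\to\infty}\ \sup_{\psi\in\mathcal U_\delta}T\,\mathbb E\|\nabla\psi(\hat x)\|^2\le\vartheta\,n\sigma^2.$$

*Proof.* For $n=1$ and unit noise levels, we have $\bar s^2=\frac12<1$. By Theorem 6.2 and Lemma 5.2, there is a one-dimensional rule with weights $(w_0,w_1,w_2)$ such that $\vartheta_0=\mathbb E(w_0^2+w_1^2+w_2^2)<1$.

Draw $n$ independent copies $(y_i,w_{0i},w_{1i},w_{2i})$ of this rule, and let $y=(y_1,\dots,y_n)$. Let $y^{(i)}$ be $y$ with its $i$-th coordinate set to zero. Query $y$ and form the vector with coordinates
$$w_{0i}f(y)+w_{1i}g_i(y)+w_{2i}(B_2(y))_{ii}.$$
Its $i$-th coordinate has mean $\mathbb E\,\partial_i\psi(y^{(i)})$. The oracle errors contribute $\vartheta_0n\sigma^2$ to its second moment.

For a second vector, independently draw $i$ uniformly in $\{1,\dots,n\}$ and $\tau$ uniformly in $[0,1]$, and form
$$-n\,e_i\sum_{l\ne i}y_l\,\big(B_2(\tau y^{(i)})\big)_{il}.$$
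Its mean has coordinates $\partial_i\psi(0)-\mathbb E\,\partial_i\psi(y^{(i)})$. It contains no oracle error, since it uses only off-diagonal entries.

Use the first vector with probability $1-b$ and the second with probability $b$, dividing each by its probability. This is a gradient rule of cost $\vartheta_0n\sigma^2/(1-b)$. Apply Theorem 5.3 with sufficiently small absolute constants $b$ and $\eta$. ∎

## 7. Conclusions.

Noisy function values and noisy Hessians can change the leading noise term of strongly convex optimization. Under Assumptions 2.1 and 2.2, with $L\ge3\mu$ and at high accuracy, the relevant variance for second-order oracles is of order $\min\{\sigma_1^2,n\sigma_0\sigma_2\}$. For independent isotropic Gaussian errors, an improvement over the Polyak–Ruppert constant is possible exactly when $12s_1^4>(n+2)s_0^2s_2^2$. It requires both additional observations, and it requires queries that do not concentrate at the solution. In our methods, the function values enter the gradient estimate and remain useful at arbitrarily high accuracy.

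The gain depends on how the observations are produced. Suppose that each answer consists of the value and the derivatives of one random function $\phi+\xi$, as with subsampling in a finite sum. Jensen's inequality then gives $\mathbb E\|AW\,J\xi(x+Y)\|^2\ge\mathbb E\|A\nabla\xi(x)\|^2$ for every gradient rule. No rule reduces the noise in that case, in agreement with [8].

Three questions remain open. First, at moderate accuracy our bounds do not determine the dependence on $\kappa$. Second, the finite-budget results do not separate the noise in a higher derivative from the variation of that derivative. Third, Algorithm 3.1 is explicit, but the rules approaching the exact constant $V$ are obtained by duality. Simple formulas for them would be useful in computation.
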